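\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Exact Asymptotics for the Age of Gossip on a Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends Poisson updates to $n$ nodes that gossip on a wrap-around square grid. Under Poisson gossip, the average version age of a node is known to be $\Theta(n^{1/3})$. We show that, with unit rates, it equals $c_*n^{1/3}+O(n^{1/6}\log n)$. The constant $c_*$ is an explicit function of the area of a first passage percolation limit shape, and $0.98<c_*<1.52$. We then let the directed links follow arbitrary i.i.d.\ stationary schedules that have finite rate and are almost surely nonempty. For every such schedule and every fixed dimension $d\geq2$, we find the average age up to a factor $1+o(1)$, and prove that the rescaled age has a Weibull limit. In two dimensions, the bound $O(n^{1/3})$ holds if and only if the probability that a link is silent throughout an interval of length $t$ is $O(t^{-1/6})$. When this probability decays exponentially, we also determine the age of the stalest node.
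\end{abstract}

\section{Introduction}
A large network that tracks a changing source cannot rely on direct updates alone, since each node hears from the source only rarely. The nodes therefore relay what they know to their neighbors, and the basic question is how stale their information is. Age of information \cite{kaul} measures staleness in units of time. Version age \cite{yates} measures it by the number of source versions that a node has missed.

Reference \cite{yates} gives a recursion for the average version age and obtains logarithmic growth on the fully-connected network. Reference \cite{buyukates} obtains square-root growth on the ring. Our starting point is the theorem of Srivastava and Ulukus \cite{grid} that the age on a two-dimensional grid is $O(n^{1/3})$. Their asymptotic bound is $6.5188\frac{\lambda_e}{\lambda}n^{1/3}$, where $\lambda_e$ is the rate of new versions and $\lambda$ is the total transmission rate of the source and of each node. Reference \cite{tradeoff} extends the method to other topologies. The strongest earlier result known to us is due to Maranzatto and Michelen \cite{mm}, who identify the age with a first passage time and prove that it is $\Theta(n^{1/(d+1)})$ on the $d$-dimensional grid. Their upper and lower bounds differ by a factor of about $240$ when $d=2$. First passage percolation is also connected to age in \cite{selen,moments}. The grid results above assume Poisson gossip. For renewal gossip, reference \cite{kaswan} treats trees and fully-connected networks, and reference \cite{ring} finds the order $\sqrt n$ in probability on rings, assuming finite variances.

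This paper determines the age on the grid up to a factor $1+o(1)$. For the model of \cite{grid}, the average version age is
\begin{align}
v_n=\frac{\lambda_e}{\lambda}\,c_*n^{1/3}+O(n^{1/6}\log n),\qquad c_*=\Gamma\Big(\frac43\Big)\Big(\frac{48}{\omega_1}\Big)^{1/3}, \label{eq_intro}
\end{align}
where $\omega_1$ is the area of the limit shape of planar first passage percolation with mean-one exponential weights. We do not have a closed form for $\omega_1$, but we prove that $0.98<c_*<1.52$. Our main result, Theorem~\ref{thm_main}, covers every fixed $d\geq2$ and all i.i.d.\ stationary link schedules that have finite rate and are almost surely nonempty. It needs no moment or mixing condition. It gives the limit law of the age, the asymptotics of its mean, and a necessary and sufficient condition for the bound $O(n^{1/(d+1)})$. When the silent periods have exponential tails, Theorem~\ref{thm_rate} gives the error term in \eqref{eq_intro}, and Theorem~\ref{thm_max} gives the largest age in the network.

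Several ideas are borrowed. The backward exploration is that of \cite{mm}, and we observe that it needs only stationarity. Describing a non-Poisson link by its residual waiting time is familiar from epidemic models \cite{vazquez}. Handling heavy tails through disjoint paths and a cluster of fast edges goes back to \cite{cd,ct}. The Weibull law is the classical coverage law of the Johnson--Mehl growth model, and Theorem~\ref{thm_max} parallels the completion time of that model \cite{chiu}.

\section{System Model and the Version Age Metric}\label{sec_model}
Fix $d\geq2$. The nodes are the $n=m^d$ points of $(\ZZ/m\ZZ)^d$, where $m\geq3$, and each node has $2d$ neighbors. The source creates versions according to a Poisson process of rate $\lambda_e$. It delivers its current version to each node according to a Poisson process of rate $\eps=\lambda/n$. For each ordered pair $(x,y)$ of neighbors, $x$ sends its stored version to $y$ at the points of a point process on $\mathbb{R}$, called the \emph{clock} of the link. Every node stores the newest version that it has received.

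We assume throughout that all these processes are independent, and that the clocks have a common law which does not depend on $n$. This law is stationary, has rate $\rho\in(0,\infty)$, and is almost surely nonempty. The model of \cite{grid} has $d=2$ and Poisson clocks with $\rho=\lambda/4$.

Let $W$ be the time elapsed, at a fixed instant, since the last point of a clock, and put
\begin{align}
G(t)=\PP(W>t)=\PP(\text{the clock has no point in }[0,t]).
\end{align}
We have $G(0)=1$ and $0\leq G(t)-G(t+s)\leq\rho s$, so $W$ has a density bounded by $\rho$. A nonempty stationary point process almost surely has no first point, so $G(t)\to0$ as $t\to\infty$. The mean of $W$ may be infinite.

All nodes start with the current version. The version age $X_i(t)$ is the version number of the source minus that of node $i$ at time $t$, and $v_n=\lim_{t\to\infty}\E[X_i(t)]$. To describe the limit, run all processes on the whole time axis. Let $A_i$ be the least $s\geq0$ such that a source delivery at time $-s$ can be relayed to $i$ by time $0$. By stationarity, the ages $X_i(t)$ are jointly distributed as the numbers of versions created in the intervals $(-\min(A_i,t),0]$. The steady-state age $X_i$ is therefore the number of versions created in $(-A_i,0]$. Given $A_i$, it is Poisson with mean $\lambda_eA_i$. We write $A=A_0$ and $X=X_0$, so that
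\begin{align}
v_n=\E[X]=\lambda_e\E[A].
\end{align}

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $d$, $\lambda$, $\lambda_e$ and the clock law, but not on $n$. We write $u_+=\max(u,0)$, and $|x|$ is the $\ell^1$ norm.

\section{Version Age in a Grid}
In Section~\ref{sec_general}, we express the age in any network through first passage percolation. Section~\ref{sec_typical} finds the typical age in the grid. The typical age need not determine the mean, because a node whose incoming links fall silent may wait a time of order $n$. Section~\ref{sec_mean} evaluates this contribution and proves the main theorem. Section~\ref{sec_light} gives finer results under exponential tails.

\subsection{The Age in a General Network}\label{sec_general}
Consider the same model on a finite connected graph $H$. Let $D_i(x)$ be the least $s\geq0$ such that a version held by $x$ at time $-s$ can be relayed to $i$ by time $0$. Separately, give the undirected edges of $H$ independent weights distributed as $W$, and let $T_H(i,x)$ be the least total weight of a path from $i$ to $x$. For Poisson clocks, the next lemma is due to \cite{mm}.

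\begin{lemma}\label{lem_dual}
For each fixed $i$, the vectors $(D_i(x))_x$ and $(T_H(i,x))_x$ have the same law. Moreover, $A_i$ has the law of
\begin{align}
\min_x\big(T_H(i,x)+\xi_x\big), \label{eq_rep}
\end{align}
where the $\xi_x$ are i.i.d.\ exponential variables of rate $\eps$, independent of the weights. Thus,
\begin{align}
\PP(A_i>t)=\E\Big[\exp\Big(-\eps\sum_x\big(t-T_H(i,x)\big)_+\Big)\Big]. \label{eq_tail}
\end{align}
\end{lemma}

\begin{Proof}
Let $w_{xy}(s)$ be the time elapsed at $-s$ since the last point of the clock of $(x,y)$. The map $s\mapsto s+w_{xy}(s)$ is nondecreasing and is at least $s$. We obtain $D_i(x)$ by composing these maps backward along a path from $x$ to $i$, starting with $s=0$, and minimizing over paths. Hence Dijkstra's algorithm computes $D_i$. It starts with label $0$ at $i$ and repeatedly settles the unsettled node $y$ with the smallest label, which is then $D_i(y)$. It offers each unsettled neighbor $x$ the label $D_i(y)+w_{xy}(D_i(y))$.

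When this offer is made, the clock of $(x,y)$ has not been inspected. Both the choice of this link and the number $D_i(y)$ are determined by the clocks inspected earlier. By independence and stationarity, $w_{xy}(D_i(y))$ is distributed as $W$ and is independent of the earlier steps. Each undirected edge supplies exactly one such value, when its first endpoint is settled. The run therefore has the same law as Dijkstra's algorithm for $T_H(i,\cdot)$.

Finally, a delivery to $x$ at time $-s$ can be relayed to $i$ by time $0$ exactly when $s\geq D_i(x)$. Given the clocks, the times from $-D_i(x)$ back to the preceding delivery to $x$ are i.i.d.\ exponential variables of rate $\eps$. This gives \eqref{eq_rep}, and conditioning on the weights gives \eqref{eq_tail}.
\end{Proof}

\begin{lemma}\label{lem_general}
If node $i$ has $k$ neighbors, then for all $s,t\geq0$,
\begin{align}
\PP(A_i>t)\geq G(t)^ke^{-\eps t},\qquad \PP(A_i>t+s)\leq e^{-\eps s}\,\PP(A_i>t).
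\end{align}
\end{lemma}

\begin{Proof}
If all $k$ weights at $i$ exceed $t$, the sum in \eqref{eq_tail} equals $t$. When $t$ increases by $s$, the term $x=i$ increases by $s$ and no term decreases.
\end{Proof}

\subsection{The Typical Age in a Grid}\label{sec_typical}
Let $T_m$ denote passage times on the grid, and $T$ passage times on $\ZZ^d$, with weights distributed as $W$. We use the following weak shape theorem, which needs no moment assumption. See \cite{cd} for $d=2$ and \cite[Thms.~2, 4 and 5]{ct} for all $d\geq2$.

\smallskip\noindent\textbf{(F1)} \emph{For i.i.d.\ weights in $(0,\infty)$, there is a norm $\mu$ on $\mathbb{R}^d$ such that $T(0,kx)/k\to\mu(x)$ in probability as $k\to\infty$, for each $x\in\ZZ^d$. If $\omega$ is the volume of the limit shape $\{\mu\leq1\}$, then $t^{-d}\#\{x:T(0,x)\leq t\}\to\omega$ almost surely.}
\smallskip

Define
\begin{align}
a=a_n=\Big(\frac{(d+1)n}{\lambda\omega}\Big)^{\frac1{d+1}},\qquad \gamma=\int_0^\infty e^{-u^{d+1}}du=\Gamma\Big(\frac{d+2}{d+1}\Big), \label{eq_a}
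\end{align}
and
\begin{align}
V(t)=\sum_{x\in\ZZ^d}\big(t-T(0,x)\big)_+=\int_0^t\#\{x:T(0,x)\leq s\}\,ds.
\end{align}
Let $R=\lfloor(m-1)/2\rfloor$. The box $[-R,R]^d$ embeds in the grid, and we couple $T_m$ and $T$ by using the same weights on its edges. Put $t_1=R/(4de\rho)$. Since $t_1=\Theta(n^{1/d})$, the ratio $t_1/a$ grows as a positive power of $n$.

\begin{lemma}\label{lem_typical}
With probability at least $1-2^{-R}$, the sets $\{x:T_m(0,x)\leq s\}$ and $\{x:T(0,x)\leq s\}$ coincide for all $s\leq t_1$. Consequently,
\begin{align}
\big|\PP(A>t)-\E[e^{-\eps V(t)}]\big|\leq2^{-R},\qquad 0\leq t\leq t_1, \label{eq_couple}
\end{align}
and $\PP(A>ua)\to e^{-u^{d+1}}$ for every $u\geq0$.
\end{lemma}

\begin{Proof}
In either graph, the first $R$ steps of a path from $0$ use only edges of the box. The sets therefore coincide unless some self-avoiding $R$-step path from $0$ has weight at most $t_1$. As $W$ has density at most $\rho$, this event has probability at most
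\begin{align}
(2d)^R\frac{(\rho t_1)^R}{R!}\leq\Big(\frac{2de\rho t_1}{R}\Big)^R=2^{-R}.
\end{align}
Now \eqref{eq_couple} follows from \eqref{eq_tail}. By (F1), $V(t)/t^{d+1}\to\omega/(d+1)$ almost surely, so $\eps V(ua)\to u^{d+1}$. Bounded convergence gives the last claim.
\end{Proof}

\subsection{The Average Age in a Grid}\label{sec_mean}
Lemma~\ref{lem_general} shows that $\E[A]$ is at least
\begin{align}
J_n=\int_0^\infty G(t)^{2d}e^{-\lambda t/n}\,dt. \label{eq_J}
\end{align}
This term comes from the event that all links into one node are silent. We will show that, to leading order, no other rare event contributes.

Choose $M$ with $G(M)=1/12$. Call an edge of $\ZZ^d$ \emph{open} if its weight is at most $M$, and \emph{closed} otherwise. The open edges form a supercritical percolation, with a unique infinite cluster $\mathcal C$ \cite{grimmett}. We use the theorem of Antal and Pisztora \cite{ap}, in the form stated in \cite[Thm.~6]{ct}.

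\smallskip\noindent\textbf{(F2)} \emph{In supercritical bond percolation on $\ZZ^d$, there are constants $c,C$ such that the following holds for all $x$ and $\ell\geq C|x|$. The probability that $0$ and $x$ are connected, but not by an open path with fewer than $\ell$ edges, is at most $Ce^{-c\ell}$.}
\smallskip

We also use the Peierls argument in two-dimensional lattice planes parallel to the coordinate axes. Suppose that a finite connected set in such a plane avoids $\mathcal C$. The planar open clusters of its vertices are then finite, so their union is surrounded by a dual circuit that crosses only closed edges. We call such a circuit closed. At most $\ell3^\ell$ dual circuits of length $\ell$ surround a given vertex. Hence, in a given plane,
\begin{align}
\PP(\text{a closed circuit of length at least $k$ surrounds $x$})\leq\sum_{\ell\geq\max(k,4)}\ell4^{-\ell}\leq\min\Big(\frac14,Ce^{-ck}\Big). \label{eq_peierls}
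\end{align}

For a neighbor $y$ of $0$, consider the $2d-1$ axis-parallel rays from $0$ that avoid $y$, and the $2d-1$ such rays from $y$ that avoid $0$. These $4d-2$ rays are edge-disjoint. Stop each at its first vertex in $\mathcal C$, and let $Z_y$ be the least total weight of the resulting segments. Let $\nu\geq1$ be the least integer that bounds the number of edges in all these segments, for all $y$. A segment of $k$ edges can be surrounded only by a circuit of length at least $k$, so \eqref{eq_peierls} gives
\begin{align}
\PP(\nu>k)\leq Ce^{-ck}. \label{eq_nu}
\end{align}
Let $Y$ be the least weight of an edge at $0$, and put $Z=Y+\sum_yZ_y$. Take the lightest edge $\{0,y\}$ and the lightest segment for this $y$. The segment, preceded by that edge if it starts at $y$, is a path from $0$ to $\mathcal C$ with at most $\nu+1$ edges and weight at most $Z$.

\begin{lemma}\label{lem_escape}
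Let $\xi_0$ be exponential of rate $\eps$ and independent of the weights. For each $\eta>0$, there is a constant $C_\eta$ such that, for all $n$,
\begin{align}
\E[\min(Z,\xi_0)]\leq(1+\eta)J_n+C_\eta.
\end{align}
\end{lemma}

\begin{Proof}
We have $\min(Z,\xi_0)\leq\min(Y,\xi_0)+\sum_y\min(Z_y,\xi_0)$, and $\E[\min(Y,\xi_0)]=J_n$.

Let $\mathcal F$ record which edges are open. It determines $\nu$ and all the segments. Given $\mathcal F$, the weights are independent. Each exceeds $s$ with conditional probability at most $12G(s)$, since both states of an edge have probability at least $1/12$. If $Z_y>t$, then each of $4d-2$ edge-disjoint segments contains an edge of weight greater than $t/\nu$. Therefore,
\begin{align}
\PP(Z_y>t\mid\mathcal F)\leq\big(12\nu\,G(t/\nu)\big)^{4d-2}.
\end{align}
Multiply by $e^{-\eps t}$, integrate with $t=\nu s$, and use $\nu\geq1$. For every $K>0$, we obtain
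\begin{align}
\E[\min(Z_y,\xi_0)]&\leq12^{4d-2}\,\E[\nu^{4d-1}]\int_0^\infty G(s)^{4d-2}e^{-\eps s}\,ds\\
&\leq C\big(K+G(K)^{2d-2}J_n\big).
\end{align}
The last step uses \eqref{eq_nu} and splits the integral at $K$. Since $d\geq2$ and $G(K)\to0$, a large enough $K$ proves the claim.
\end{Proof}

Next, we show that many nodes are reached soon after time $Z$.

\begin{lemma}\label{lem_volume}
Let $r=\lceil a\rceil$. For large $n$, there is an event $\mathcal E$, determined by the weights, such that $\PP(\mathcal E^c)=o(1/n)$ and, on $\mathcal E$, at least $r^d/2$ nodes $x$ satisfy $T_m(0,x)\leq Z+Cr$.
\end{lemma}

\begin{Proof}
Let $Q=\{1,\ldots,r\}^d$, and let $\mathcal E$ be the event that
\begin{enumerate}
\item[(i)] $\nu<r$;
\item[(ii)] any two vertices of $\mathcal C\cap[-r,r]^d$ are joined by an open path with at most $C_1r$ edges;
\item[(iii)] at least half of the vertices of $Q$ belong to $\mathcal C$.
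\end{enumerate}
By \eqref{eq_nu}, (i) fails with probability at most $Ce^{-cr}$. For a large constant $C_1$, the same is true of (ii), by (F2) and a union bound over pairs.

For (iii), divide $Q$ into $r^{d-2}$ planar squares of side $r$, and fix one of them. By \eqref{eq_peierls}, the probability that a closed circuit longer than $r^{1/4}$ surrounds one of its vertices is at most $Cr^2e^{-cr^{1/4}}$. Let $S$ count the vertices of the square that are surrounded by a closed circuit of length at most $r^{1/4}$. Then $\E[S]\leq r^2/4$. Moreover, $S$ depends on $O(r^2)$ edges, and changing one edge changes $S$ by $O(r^{1/2})$. The bounded differences inequality gives
\begin{align}
\PP(S>r^2/2)\leq\exp\Big(-\frac{cr^4}{r^2\cdot r}\Big)=e^{-cr}.
\end{align}
Every vertex outside $\mathcal C$ is surrounded by some closed circuit. A union bound over the squares now gives $\PP(\mathcal E^c)\leq Cr^de^{-cr^{1/4}}=o(1/n)$.

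On $\mathcal E$, follow the path of weight at most $Z$ from $0$ to $\mathcal C$. By (i), it ends in $[-r,r]^d$. By (ii), it can be continued to any vertex of $\mathcal C\cap Q$ at an extra cost of at most $MC_1r$. These paths stay within distance $(C_1+1)r$ of $0$. This is less than $R$ for large $n$, so they have the same weights in the grid.
\end{Proof}

We can now combine the typical behavior with the contribution of silent links.

\begin{theorem}\label{thm_main}
Fix $d\geq2$ and any clock law satisfying the assumptions of Section~\ref{sec_model}. With $a_n$, $\gamma$ and $J_n$ as in \eqref{eq_a} and \eqref{eq_J}, the following hold as $n=m^d\to\infty$.
\begin{enumerate}
\item[(a)] For every $u\geq0$, $\PP(X>u\lambda_ea_n)\to e^{-u^{d+1}}$.
\item[(b)] The average version age satisfies
\begin{align}
v_n=(1+o(1))\,\lambda_e\big(\gamma a_n+J_n\big).
\end{align}
\item[(c)] We have $v_n=O(n^{1/(d+1)})$ if and only if $G(t)=O(t^{-1/(2d+2)})$. We have $v_n/(\lambda_e\gamma a_n)\to1$ if and only if $G(t)=o(t^{-1/(2d+2)})$.
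\end{enumerate}
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem_typical}, $A\to\infty$ in probability. Since $X$ is conditionally Poisson with mean $\lambda_eA$, the ratio $X/(\lambda_eA)$ tends to $1$ in probability. Part (a) now follows from the same lemma.

For the lower bound in (b), fix $K>0$. Apply Lemma~\ref{lem_typical} on $[0,Ka]$ and Lemma~\ref{lem_general} on $(Ka,\infty)$ to obtain
\begin{align}
\E[A]\geq a\Big(\int_0^Ke^{-u^{d+1}}du-o(1)\Big)+J_n-\int_0^{Ka}G(t)^{2d}\,dt.
\end{align}
The last integral is $o(a)$, because $G(t)\to0$. As $K$ is arbitrary, $\E[A]\geq(\gamma-o(1))a+J_n$.

For the upper bound, realize $A$ by \eqref{eq_rep}, with the $\xi_x$ independent of all weights. On $\mathcal E$, let $\xi^*$ be the least $\xi_x$ over the nodes given by Lemma~\ref{lem_volume}. Given the weights, $\xi^*$ is exponential with rate at least $\eps r^d/2\geq c/a$. We always have $A\leq\xi_0$, and on $\mathcal E$ we also have $A\leq Z+Cr+\xi^*$. Thus the variable
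\begin{align}
U=\big(A-\min(Z,\xi_0)\big)_+\mathbf 1_{\mathcal E}
\end{align}
is at most $Cr+\xi^*$ on $\mathcal E$, and $\E[U^2]\leq Ca^2$. Since also $U\leq A$, Lemma~\ref{lem_typical} gives, for fixed $K$,
\begin{align}
\E[U]\leq\E[\min(A,Ka)]+\frac{\E[U^2]}{Ka}\leq\Big(\gamma+o(1)+\frac CK\Big)a.
\end{align}
Hence $\E[U]\leq(\gamma+o(1))a$. On $\mathcal E^c$, we use $A\leq\xi_0$ and the independence of $\xi_0$ and $\mathcal E$. Lemmas~\ref{lem_escape} and~\ref{lem_volume} then yield
\begin{align}
\E[A]&\leq\E[\min(Z,\xi_0)]+\E[U]+\frac{\PP(\mathcal E^c)}{\eps}\\
&\leq(1+\eta)J_n+C_\eta+(\gamma+o(1))a.
\end{align}
As $a\to\infty$ and $\eta$ is arbitrary, (b) follows.

By (b), the two statements about $v_n$ in (c) are equivalent to $J_n=O(n^{1/(d+1)})$ and $J_n=o(n^{1/(d+1)})$, respectively. Restricting \eqref{eq_J} to $[0,n]$ gives $J_n\geq cnG(n)^{2d}$. This forces the stated decay of $G$ along the integers $m^d$, and hence for all $t$ by monotonicity. For the converse, split \eqref{eq_J} at a large fixed value of $t$ and use
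\begin{align}
\int_0^\infty t^{-\frac d{d+1}}e^{-\lambda t/n}\,dt=\Gamma\Big(\frac1{d+1}\Big)\Big(\frac n\lambda\Big)^{\frac1{d+1}}.
\end{align}
This proves (c).
\end{Proof}

\subsection{The Error Term and the Stalest Node}\label{sec_light}
In this subsection, we assume that $G(t)\leq Ce^{-ct}$. This includes Poisson clocks and periodic clocks with uniform random phases. Two further results then apply, due to Alexander \cite{alexander} and to Damron, Hanson and Sosoe \cite[Thm.~1.1]{dhs}, respectively.

\smallskip\noindent\textbf{(F3)} \emph{For i.i.d.\ positive weights with a finite exponential moment, there are constants $c,C$ such that, for all $x\in\ZZ^d$ with $|x|\geq2$ and all $u\geq0$,}
\begin{gather}
\mu(x)\leq\E[T(0,x)]\leq\mu(x)+C|x|^{1/2}\log|x|, \label{eq_alex}\\
\PP\Big(\big|T(0,x)-\E[T(0,x)]\big|\geq u\sqrt{|x|/\log|x|}\Big)\leq Ce^{-cu}. \label{eq_dhs}
\end{gather}

We record a standard consequence in the form that we need.

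\begin{lemma}\label{lem_shape}
Suppose that $G(t)\leq Ce^{-ct}$. There is a constant $b$ such that, with $h=h(t)=b\sqrt t\log t$, the inclusions
\begin{align}
\{x:\mu(x)\leq s-h\}\subseteq\{x:T(0,x)\leq s\}\subseteq\{x:\mu(x)\leq s+h\},\qquad 0\leq s\leq t, \label{eq_incl}
\end{align}
hold simultaneously in $\ZZ^d$ with probability $1-O(t^{-k})$ as $t\to\infty$, for every fixed $k$.
\end{lemma}

\begin{Proof}
It suffices that $|T(0,x)-\mu(x)|\leq h$ whenever $\mu(x)\leq2t$, and that $T(0,x)>t$ whenever $\mu(x)>2t$.

There are $O(t^d)$ points of the first kind, all with $|x|=O(t)$. For a neighbor of $0$, the passage time is at most one weight, which exceeds $h$ with probability at most $Ce^{-ch}$. For $|x|\geq2$, choose $b$ so that the error in \eqref{eq_alex} is at most $h/2$. By \eqref{eq_dhs}, a further deviation of $h/2$ has probability at most $C\exp(-c(\log t)^{3/2})$.

For a point of the second kind, $T(0,x)\leq t$ requires a deviation of at least $\mu(x)/2$ from the mean. This has probability at most $Ce^{-c\sqrt{|x|}}$. The sum of all these probabilities is $O(t^{-k})$.
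\end{Proof}

Let $\Phi(t)=\sum_{x\in\ZZ^d}(t-\mu(x))_+$. Placing a unit cube at each lattice point shows that $\#\{x:\mu(x)\leq s\}$ lies between $\omega(s-C_0)_+^d$ and $\omega(s+C_0)^d$, for some constant $C_0$. Integrating over $s$ gives
\begin{align}
\Big(\frac{(t-C_0)_+}{a}\Big)^{d+1}\leq\eps\Phi(t)\leq\Big(\frac{t+C_0}{a}\Big)^{d+1},\qquad t\geq0. \label{eq_Phi}
\end{align}

\begin{theorem}\label{thm_rate}
If $G(t)\leq Ce^{-ct}$, then $v_n=\lambda_e\gamma a_n+O\big(n^{1/(2d+2)}\log n\big)$.
\end{theorem}

\begin{Proof}
Put $\eta=Ca^{-1/2}\log a$. For large $t$, $h(t)$ increases and $h(t)/t$ decreases. We can therefore choose the constant so that $h(t)+C_0\leq\eta(a+t)$ for all $t\geq\sqrt a$ and all large $n$. When \eqref{eq_incl} holds, $\Phi(t-h)\leq V(t)\leq\Phi(t+h)$. By \eqref{eq_couple}, \eqref{eq_Phi} and Lemma~\ref{lem_shape}, uniformly for $\sqrt a\leq t\leq t_1$,
\begin{align}
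\exp\Big(-\Big((1+\eta)\frac ta+\eta\Big)^{d+1}\Big)-O(n^{-2})\leq\PP(A>t)\leq\exp\Big(-\Big((1-\eta)\frac ta-\eta\Big)_+^{d+1}\Big)+O(n^{-2}). \label{eq_sandwich}
\end{align}
A change of variables shows that both exponential terms have integral $\gamma a+O(\eta a)$ over $t\geq0$.

The range $t<\sqrt a$ contributes at most $\sqrt a$ to these integrals and to $\E[A]$. Since $t_1/a$ grows as a power of $n$, the range $t>t_1$ contributes $o(1)$ to the two integrals. By Lemma~\ref{lem_general} and \eqref{eq_sandwich}, it contributes at most $\PP(A>t_1)/\eps=o(1)$ to $\E[A]$. Thus $\E[A]=\gamma a+O(\sqrt a\log a)$.
\end{Proof}

In the next theorem, $O_p(1)$ denotes a sequence of random variables that is bounded in probability.

\begin{theorem}\label{thm_max}
If $G(t)\leq Ce^{-ct}$, then the largest steady-state version age satisfies
\begin{align}
\max_iX_i=\lambda_e\Big(\frac{n}{\lambda\omega}\big(\log n+d^2\log\log n+O_p(1)\big)\Big)^{\frac1{d+1}}.
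\end{align}
\end{theorem}

\begin{Proof}
Define
\begin{align}
L=\frac{\log n+d^2\log\log n}{d+1},\qquad \tau=aL^{\frac1{d+1}},\qquad \delta=\frac\tau L,\qquad h=h(2\tau).
\end{align}
Then $h=o(\delta)$, $\tau=o(m)$ and $n/\delta^d=\Theta(e^L)$. By \eqref{eq_Phi}, for each fixed real $K$,
\begin{align}
\eps\Phi(\tau+K\delta)=L+(d+1)K+o(1). \label{eq_level}
\end{align}
The theorem is equivalent to $\max_iX_i=\lambda_e\tau+O_p(\delta)$. Given $\max_iA_i$, the variable $\max_iX_i$ is Poisson with mean $\lambda_e\max_iA_i$. Since $\sqrt\tau=o(\delta)$, it suffices to prove that $\max_iA_i=\tau+O_p(\delta)$.

We measure distances on the grid by $\mu$, minimizing over representatives in $\ZZ^d$. Apply Lemmas~\ref{lem_dual}, \ref{lem_typical} and~\ref{lem_shape}, with a union bound over the $n$ nodes. With probability tending to $1$, for all $i$ and all $0\leq s\leq2\tau$,
\begin{align}
\{x:\mu(x-i)\leq s-h\}\subseteq\{x:D_i(x)\leq s\}\subseteq\{x:\mu(x-i)\leq s+h\}. \label{eq_all}
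\end{align}
Let $\mathcal P$ be a maximal set of nodes at pairwise distances at least $\delta$. Every node is within distance $\delta$ of $\mathcal P$, and comparing volumes gives $\#\mathcal P=\Theta(e^L)$. Represent a delivery to $x$ at time $-s$ by the point $(x,s)$. These points form a Poisson process of intensity $\eps$. Fix $K>0$, and let $n$ be large.

For the upper bound, associate with $j\in\mathcal P$ the cone
\begin{align}
\{(x,s):\mu(x-j)+2\delta\leq s\leq\tau+(K+2)\delta\}.
\end{align}
If it contains a delivery and \eqref{eq_all} holds, then $A_i\leq\tau+(K+2)\delta$ for every $i$ within distance $\delta$ of $j$. The mean number of deliveries in the cone is $\eps\Phi(\tau+K\delta)$. By \eqref{eq_level}, the probability that some cone is empty is at most $Ce^{-(d+1)K}$.

For the lower bound, put $t=\tau-K\delta-h$ and use the cones
\begin{align}
\mathcal K_j=\{(x,s):0\leq s\leq t,\ \mu(x-j)\leq s+h\},\qquad j\in\mathcal P.
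\end{align}
If $\mathcal K_j$ contains no delivery and \eqref{eq_all} holds, then $A_j>t$. Let $I_j$ indicate that $\mathcal K_j$ contains no delivery, and let $S=\sum_jI_j$. The common mean $p$ of the $I_j$ is at least $e^{-\eps\Phi(\tau-K\delta)}$, so $\E[S]\geq ce^{(d+1)K}$.

Consider distinct $j,j'\in\mathcal P$ at distance $u$. If $u>2\tau$, their cones are disjoint, and $I_j$ and $I_{j'}$ are independent. Suppose that $\delta\leq u\leq2\tau$. For $\tau/2\leq s\leq t$, the sections of the cones at height $s$ are balls of radius $s'=s+h\geq\tau/2$. Take a line parallel to $j'-j$ that passes within distance $s'/2$ of $j'$. It meets the ball about $j'$ in a chord of $\mu$-length at least $s'$. A part of this chord of length at least $\min(u,s')\geq u/4$ lies outside the ball about $j$. Integrating over these lines shows that the difference of the balls has volume at least $c\tau^{d-1}u$. Counting lattice points changes this by $O(\tau^{d-1})$, which is negligible because $u\geq\delta\to\infty$.

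The mean number of deliveries in $\mathcal K_{j'}\setminus\mathcal K_j$ is therefore at least $c\eps\tau^du$. Since $\eps\tau^d=\Theta(1/\delta)$, we obtain $\E[I_jI_{j'}]\leq pe^{-cu/\delta}$. Only $O(k^d)$ points of $\mathcal P$ lie within distance $k\delta$ of $j$. Summing over pairs gives $\operatorname{Var}(S)\leq C\E[S]$, and Chebyshev's inequality gives $\PP(S=0)\leq Ce^{-(d+1)K}$. Together, the two bounds show that
\begin{align}
\limsup_{n\to\infty}\PP\Big(\big|\max_iA_i-\tau\big|>(K+2)\delta\Big)\leq Ce^{-(d+1)K},
\end{align}
with $C$ independent of $K$. This is the required estimate.
\end{Proof}

\section{Discussion}

\begin{remark}
In the model of \cite{grid}, $W$ is exponential with mean $4/\lambda$. Hence $\omega=(\lambda/4)^2\omega_1$ and $a_n=\lambda^{-1}(48n/\omega_1)^{1/3}$, so Theorem~\ref{thm_rate} gives \eqref{eq_intro}. Theorem~\ref{thm_max} becomes
\begin{align}
\max_iX_i=\frac{\lambda_e}{\lambda}\Big(\frac{16n}{\omega_1}\big(\log n+4\log\log n+O_p(1)\big)\Big)^{1/3}.
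\end{align}
The largest age thus exceeds the average by a factor of order $(\log n)^{1/3}$.
\end{remark}

\begin{remark}
Let $d=2$, and take stationary renewal clocks whose gaps exceed $s$ with probability $\Theta(s^{-\alpha})$, where $\alpha>1$. Then $G(t)=\rho\int_t^\infty\PP(\text{gap}>s)\,ds=\Theta(t^{1-\alpha})$, and Theorem~\ref{thm_main} gives
\begin{align}
v_n=\Theta\big(n^{\max(1/3,\;5-4\alpha)}\big).
\end{align}
The order $n^{1/3}$ persists exactly down to $\alpha=7/6$, well inside the range of infinite variance. Below this value, the typical age is still of order $n^{1/3}$, but rare isolated nodes dominate the average.
\end{remark}

\begin{remark}
Every clock of rate $\rho$ satisfies $G(t)\geq(1-\rho t)_+$, with equality for a periodic clock with a uniform phase. The expression \eqref{eq_rep} is nondecreasing in the weights. Hence, for every $n$, independently phased periodic clocks minimize $v_n$ among all i.i.d.\ stationary clocks of the same rate.
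\end{remark}

\begin{remark}
We have not assumed that the clocks are ergodic. Each link may therefore draw its type of schedule independently at random, with expectations taken over this draw as well. Independence between links is used in Lemma~\ref{lem_dual}. In particular, our results do not cover a single non-Poisson timer shared by all outgoing links of a node.
\end{remark}

\section{Numerical Results}
We first give rigorous bounds for the constant in \eqref{eq_intro}. The proof uses path counting in the manner of \cite{janson}, and restarts the growth from its front in the manner of \cite{dhar}. It also uses the computer-assisted bound $\mu((1,0))\leq0.504$ of Alm and Parviainen \cite{almp} for mean-one exponential weights on $\ZZ^2$.

\begin{lemma}
We have $9.86<\omega_1<35.5$, and hence $0.98<c_*<1.52$.
\end{lemma}

\begin{Proof}
Take mean-one exponential weights, and let $\theta\in\mathbb{R}^2$ have Euclidean length $1.2$. Let $b_k$ be the sum of $e^{\theta\cdot x}$ over all $k$-step walks from $0$ with no immediate reversal, where $x$ is the endpoint of the walk. Appending a step and removing the reversals gives $b_{k+1}=Bb_k-3b_{k-1}$ for $k\geq2$, where $B=2\cosh\theta_1+2\cosh\theta_2$. The power series of $\cosh$ shows that
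\begin{align}
4\leq B\leq2+2\cosh1.2<5.622<5.03+\frac3{5.03}.
\end{align}
Both characteristic roots of the recursion therefore lie in $(0,5.03)$. Since $\E[e^{-4.03W}]=1/5.03$, summing over self-avoiding paths gives
\begin{align}
\sum_xe^{\theta\cdot x}\,\E[e^{-4.03T(0,x)}]\leq\sum_kb_k\,5.03^{-k}<\infty.
\end{align}
By Jensen's inequality, $\theta\cdot x-4.03\,\E[T(0,x)]$ is bounded above. With \eqref{eq_alex}, this gives $\theta\cdot x\leq4.03\mu(x)$. As the direction of $\theta$ is arbitrary, the limit shape lies in a disk of radius $4.03/1.2$. Thus $\omega_1<35.5$.

For the other bound, we use the memoryless property. The set $\{x:T(0,x)\leq t\}$ grows as the process in which each occupied site occupies each neighbor at rate $1$. Ignoring some occupied sites can only delay this growth. The two levels $x_1+x_2\in\{\ell-1,\ell\}$ form a zigzag path. When level $\ell$ is reached, keep only the new site and the site that occupied it. Let this interval grow along the zigzag until it occupies a site on level $\ell+1$, and then restart in the same way.

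Suppose that the interval has $k$ sites on level $\ell$, and that $j$ of its two ends lie on level $\ell-1$. It reaches level $\ell+1$ at rate $2k$. It moves to state $(k+1,j-1)$ at rate $j$, and to state $(k,j+1)$ at rate $2-j$. The mean remaining time $f(k,j)$ thus satisfies $f(k,j)\leq1/(2k)$ and
\begin{align}
f(k,j)=\frac{1+jf(k+1,j-1)+(2-j)f(k,j+1)}{2k+2}.
\end{align}
Starting from $f(3,j)\leq1/6$, we find in turn
\begin{align}
f(2,2)\leq\frac29,\quad f(2,1)\leq\frac{25}{108},\quad f(2,0)\leq\frac{79}{324},\quad f(1,2)\leq\frac{79}{216},\quad f(1,1)\leq\frac{1043}{2592}<0.4024.
\end{align}
Every restart is in state $(1,1)$, so level $\ell$ is reached in mean time at most $0.4024\ell+O(1)$. Let $\sigma$ be the maximum of $x_1+x_2$ over the limit shape. By Lemma~\ref{lem_shape}, the same mean time is at least $(1-o(1))\ell/\sigma$. Hence $\sigma\geq1/0.4024$.

By convexity and lattice symmetry, the shape contains the triangle with vertices $0$, $(1/0.504,0)$ and $(\sigma/2,\sigma/2)$, together with its seven images. Therefore $\omega_1\geq2/(0.504\cdot0.4024)>9.86$. Finally, $c_*^3=48\Gamma(4/3)^3/\omega_1$ and $34.17<48\Gamma(4/3)^3<34.19$, which gives the bounds on $c_*$.
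\end{Proof}

The remaining values in this section are estimates and are not proved. The simulations in \cite[Table~2]{almd} give directional time constants between $0.404$ and $0.410$ for exponential weights. They suggest $\omega_1\approx19.0$ and $c_*\approx1.22$. The entries for uniform weights suggest the coefficient $1.03$ for periodic clocks of rate $\lambda/4$. Reference \cite{grid} fits $1.45n^{1/3}$ to simulations with $n\leq10^4$. At $n=10^4$, this exceeds $1.22n^{1/3}$ by about $5$, which is comparable to $n^{1/6}\approx4.6$. The difference may thus be a finite-size effect, although our rigorous bounds do not exclude the value $1.45$.

\section{Conclusion}
We identified the leading constant in the $n^{1/3}$ law for Poisson gossip on a wrap-around grid, with an error of $O(n^{1/6}\log n)$. For i.i.d.\ stationary, nonempty clocks of finite rate in any fixed dimension $d\geq2$, the average version age is asymptotic to a sum of two terms. One is determined by the volume of a limit shape, and the other by the probability that all links into a node are silent. Comparing them characterizes the clocks in this class for which the order $n^{1/(d+1)}$ holds. The true order of the error term remains to be determined.

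\end{document}
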